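\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\an}{\mathsf{a}}
\newcommand{\cn}{\mathsf{c}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Estimating the Spectra of Superimposed Separable Covariance Components
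from a Fixed Number of Replicates above a Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we observe $m$ independent real $p\times n$ matrices of the form $\sum_{r=1}^K A_r^{1/2}Z_rB_r^{1/2}$, where $m$ and $K$ are fixed and $p/n\to c\in(0,\infty)$. The entries of the $Z_r$ are independent and standardized, with bounded moments of order $4+\eta$. The unknown positive semi-definite matrices $A_r,B_r$ have bounded norms and need not commute. Assume that the nonzero Kronecker singular values of $\Sigma=\sum_rA_r\otimes B_r$ stay away from zero and that their ratios are at most $\kappa$. If $m>\kappa^2+\kappa^{-2}$, we consistently estimate the Kronecker rank of $\Sigma$, its spectral distribution, and all joint moments of the row components and of the column components, the last up to an unavoidable change of basis. For commuting components this recovers both joint spectral distributions. If $m<\kappa^2$, no estimator of the spectral distribution is consistent over this class. When both marginal covariances are the identity, we also find the exact worst-case threshold for recovering a component with a simple singular value, and the limiting overlap of our estimator with it.
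\end{abstract}

\section{Introduction}

A limit theorem for sample eigenvalues becomes a statistical tool once the population spectrum that enters it can be estimated. For data matrices with independent, identically distributed columns, this inverse problem has been studied in depth \cite{EK,KV}. Much less is known when both rows and columns are dependent.

Hazarika and Paul studied the superimposition of separable components
$$X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},\qquad\text{with covariance}\qquad \Sigma=\sum_{r=1}^KA_r\otimes B_r.$$
Assuming that the $A_r$ commute and the $B_r$ commute, they obtained the limiting spectral distribution (LSD) of $XX^\top/n$ \cite{HP1} and a central limit theorem for its linear spectral statistics \cite{HP2}. This extends the separable case \cite{BLP}; related models appear in \cite{XJ,De}. Their formulas are written in terms of $K$ and the joint spectral distributions $H$ of the $A_r$ and $G$ of the $B_r$. These are usually unknown, and the formulas cannot in general be inverted. If both marginal covariances are the identity, the LSD is the Mar\v{c}enko--Pastur law whatever $H$ and $G$ may be, and the covariance kernel retains only $K$ numbers (Section \ref{sec:one}).

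Suppose then that $m$ replicates of $X$ are available. The standard method is Kronecker PCA, the singular value decomposition of the rearranged sample covariance \cite{VLP,TH}. When $p$, $n$ and the effective ranks are comparable, the bounds of \cite{TH,PR} on its relative squared error are at best of order $K/m$, so they give consistency only as $m\to\infty$. High-dimensional tests of separability are developed in \cite{SH,MMR}; the consistency theorem of \cite{MMR} takes $m$ proportional to $pn$.

We show that a \emph{fixed} number of replicates determines $K$, $H$ and $G$, up to the ambiguity in writing $\Sigma$ as a sum, and we find the number needed to within one. We assume proportional dimensions, bounded scaling matrices and $4+\eta$ moments. We do not assume commutativity, known eigenvectors, or a parametric form for $H$ and $G$. Let the nonzero Kronecker singular values of $\Sigma$ be of order one, with ratios at most $\kappa$. Consistent estimation over this class is
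$$\text{possible if }\ m>\kappa^2+\kappa^{-2},\qquad\text{impossible if }\ m<\kappa^2 .$$
The minimal number of replicates is therefore exactly $\lceil\kappa^2\rceil$ unless $[\kappa^2,\kappa^2+\kappa^{-2}]$ contains an integer. If only some components are above the threshold, those are still estimated. The lower bound is a worst-case statement, and particular models can be easier (Remark \ref{rem:easy}).

The main difficulty is that the number of parameters is comparable to the number of observed entries. Our estimates of the components carry errors of the same order as the components, so their empirical spectra are biased. We use two constructions. The first is a completely positive map built from long products of the replicates, with coefficients that cancel the unknown marginal covariances. Its leading singular vectors are correlated with the components. The second is a family of multilinear statistics of these singular vectors in which the contribution of the errors cancels in the limit.

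The guiding analogy is the Kesten--Stigum threshold of the sparse block model \cite{MNS}, which is attained by the non-backtracking matrix \cite{Kr,BLM}. The closest earlier result in spirit is that of Abbe, Li and Sly \cite{ALS}, who learn the part of a sparse graphon lying above that threshold. Our matrices are dense and have no distinguished basis, so the local tree arguments of these papers do not apply. We instead split each data matrix into a creation and an annihilation operator. This splitting was recently used for matrix concentration by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BK}. Our relations are approximate versions of those of operator-valued semicircular systems \cite{Sh}, and our norm bound follows the method of Haagerup and Buchholz \cite{Ha,Bu}. The further ingredient is a commutation relation between left and right multiplication, whose finite-rank defect carries the signal.

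Section \ref{sec:model} states the results, constructs the estimators, and deduces the main theorem from three lemmas. Section \ref{sec:sketch} outlines the remaining argument, and Section \ref{sec:ess} develops the operator calculus. Sections \ref{sec:low}, \ref{sec:mom} and \ref{sec:lb} treat the singular vectors, the moments and the lower bound. Truncation and two self-contained lemmas are in the appendices.

\section{Model and preliminaries}\label{sec:model}

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $F^\Sigma$ is the empirical spectral distribution of $\Sigma$. Constants $C$ do not depend on $n$. ``With high probability'' (w.h.p.) means with probability tending to one. All matrices are real.

We observe
\begin{equation}\label{eq:model}
X_k=\sum_{r=1}^KA_r^{1/2}Z_{k,r}B_r^{1/2}\in\R^{p\times n},\qquad k\in[m].
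\end{equation}

\begin{definition}
The \emph{Kronecker singular value decomposition} \cite{VLP} of $\Sigma=\sum_rA_r\otimes B_r$ is
\begin{equation}\label{eq:ksvd}
\Sigma=\sum_{r=1}^{K_0}s_rE_r\otimes F_r,\qquad \frac1p\tr(E_rE_t)=\frac1n\tr(F_rF_t)=\delta_{rt},\qquad s_1\ge\dots\ge s_{K_0}>0 .
\end{equation}
Here $K_0\le K$ is the Kronecker rank, and we put $s_r=0$ for $r>K_0$. The \emph{row components} $E_r$ lie in the span of the $A_t$, and the \emph{column components} $F_r$ lie in the span of the $B_t$.
\end{definition}

Throughout we assume the following, for some constants $\tau,\eta>0$.
\begin{enumerate}
\item[\textbf{T1}] $K$ and $m$ are fixed, and $p/n\to c\in(0,\infty)$.
\item[\textbf{T2}] The entries $z$ of all the $Z_{k,r}$ are independent, with $\E z=0$, $\E z^2=1$ and $\E|z|^{4+\eta}\le\tau$.
\item[\textbf{T3}] The $A_r,B_r$ are non-random and positive semi-definite, with norms at most $\tau$, and $s_1\ge1/\tau$.
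\end{enumerate}

Applying an invertible $K\times K$ matrix to $(A_r)$ and its inverse transpose to $(B_r)$ does not change $\Sigma$. If $K_0=K$, the families $(E_r)$ and $(s_rF_r)$ arise in this way. So in the commuting case the $s_r$ and the joint spectral distributions of $(E_r)$ and $(F_r)$ give $H$ and $G$ up to this change of coordinates.

\subsection{The limit theory of a single matrix}\label{sec:one}

\begin{definition}
The model is \emph{balanced} if $\sum_rn^{-1}\tr(B_r)A_r=I_p$ and $\sum_rp^{-1}\tr(A_r)B_r=I_n$.
\end{definition}

The following computation is motivation only. In a balanced commuting model, the equations of \cite{HP1} are solved by $\mathbf h(z)=s(z)\int\boldsymbol\lambda\,dH$ and $\mathbf g(z)=\underline s(z)\int\boldsymbol\theta\,dG$, where $s$ and $\underline s$ are the Stieltjes transforms of the Mar\v{c}enko--Pastur law and its dual. The covariance kernel of \cite{HP2} becomes
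$$-\frac{\partial^2}{\partial z_1\partial z_2}\sum_r\log\bigl(1-s_r^2\,\zeta(z_1)\zeta(z_2)\bigr),\qquad \zeta(z)=\sqrt c\,z\,s(z)\underline s(z).$$
Its expansion in $\zeta$ shows a signal $s_r^\ell$ in polynomials of even degree $\ell$ in $X$. With $m$ replicates there are $m^\ell$ monomials of that degree, which suggests a transition at $ms_r^2=1$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose \textbf{T1--T3} and the following conditions hold.
\begin{enumerate}
\item[(i)] $\rho\in(0,1)$ is fixed and $m>\rho^2+\rho^{-2}$.
\item[(ii)] For some fixed $K_*\ge1$ and $\delta>0$,
\begin{equation}\label{eq:gap}
s_{K_*}\ge(\rho+\delta)s_1,\qquad s_{K_*+1}\le\rho s_1 .
\end{equation}
\end{enumerate}
Then there are statistics $\widehat K,\widehat s_r,\widehat\alpha(\cdot),\widehat\beta(\cdot),\widehat U_r,\widehat V_r$, each computable in polynomial time from $X_1,\dots,X_m$ and $\rho$, with the following properties.
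\begin{enumerate}
\item[1.] \textbf{Rank and singular values:} $\widehat K=K_*$ w.h.p., and $\widehat s_r-s_r\pto0$ for $r\le K_*$.
\item[2.] \textbf{Joint moments:} Let $S=\operatorname{diag}(s_1,\dots,s_{K_*})$. There is a random orthogonal matrix $O$ with $O^\top SO-S\pto0$ such that $E'_r=\sum_tO_{tr}E_t$ and $F'_r=\sum_tO_{tr}F_t$ satisfy
\begin{align*}
\widehat\alpha(r_1,\dots,r_k)-p^{-1}\tr(E'_{r_1}\cdots E'_{r_k})&\pto0,\\
\widehat\beta(r_1,\dots,r_k)-n^{-1}\tr(F'_{r_1}\cdots F'_{r_k})&\pto0
\end{align*}
for every fixed $k$ and all $r_1,\dots,r_k\in[K_*]$.
\item[3.] \textbf{Components:} W.h.p.\ the spans of $\{\widehat U_r\}_{r\le K_*}$ and $\{E_r\}_{r\le K_*}$ have the same dimension, and all principal angles between them have cosine at least $1/C$. The same holds for the $\widehat V_r$ and $F_r$.
\end{enumerate}
\end{theorem}

The matrix $O$ reflects the non-uniqueness of \eqref{eq:ksvd}. If $s_1,\dots,s_{K_*}$ stay separated, it can be taken diagonal with entries $\pm1$.

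For balanced models the term $\rho^2$ in condition (i) is not needed for recovering a component.

\begin{theorem}\label{thm:bal}
Suppose \textbf{T1--T3} hold, the model is balanced, and each $s_t$ converges to a limit $\bar s_t$. Let $r\ge2$ satisfy $\bar s_{r-1}>\bar s_r>\bar s_{r+1}$ and $x:=1/(m\bar s_r^2)<1$. There are polynomial-time estimators $\widehat U_r,\widehat V_r$ with
$$\frac{(\tr\widehat U_rE_r)^2}{\|\widehat U_r\|_F^2\|E_r\|_F^2}\pto\frac{1-x^2}{1+cx},\qquad
\frac{(\tr\widehat V_rF_r)^2}{\|\widehat V_r\|_F^2\|F_r\|_F^2}\pto\frac{1-x^2}{1+x/c}.$$
\end{theorem}

These limits have the form of Paul's formula \cite{Pa} for a spiked $p^2\times n^2$ matrix with independent noise, although here only $mpn$ numbers are observed.

\begin{theorem}\label{thm:lb}
Fix $s>0$ with $ms^2<1$. Let the innovations be Gaussian, and let $p,n$ be multiples of $6$. The models below have commuting scaling matrices of norm at most $6$.
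\begin{enumerate}
\item[1.] For every estimator $\widehat E$ with $\|\widehat E\|_F^2=p$, there is a balanced model with $K=2$ and $(s_1,s_2)=(1,s)$ in which $\E(p^{-1}\tr\widehat EE_2)^2\le C/p$.
\item[2.] No estimator of $F^\Sigma$, or of $p^{-1}\tr E_3^4$, is consistent along every sequence of models with $K=3$ and $(s_1,s_2,s_3)=(1,1,s)$.
\end{enumerate}
\end{theorem}

Part 2 shows that knowing the rank and all the singular values does not remove the obstruction.

\subsection{Construction of the estimators}\label{sec:constr}

Let $N=p+n$. Equip $\M=\R^{N\times N}$ with the inner product $N^{-1}\tr(M^\top M')$ and the corresponding norm $\|\cdot\|_2$. We identify $p\times p$ and $n\times n$ matrices with the two diagonal blocks of $\M$, called the row block and the column block. Put
$$Y_k=\frac1{(pn)^{1/4}}\begin{pmatrix}0&X_k\\X_k^\top&0\end{pmatrix},\qquad
\cS(M)=\frac1{\sqrt{pn}}\sum_{r=1}^K\bigl\{\tr(B_rM)A_r+\tr(A_rM)B_r\bigr\}.$$
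The operator $\cS$ is self-adjoint on $\M$. It vanishes on the orthogonal complement of the components, and
\begin{equation}\label{eq:S}
\cS(F_r)=s_r\sqrt{n/p}\,E_r,\qquad \cS(E_r)=s_r\sqrt{p/n}\,F_r,\qquad \|\cS(M)\|\le C\|M\|_2 .
\end{equation}
Its nonzero eigenvalues are $\pm s_r$. For a word $w=w_1\cdots w_\ell$ over $[m]$, write $Y_w=Y_{w_1}\cdots Y_{w_\ell}$. Define the Wick products by
\begin{equation}\label{eq:wick}
W_\emptyset=I,\qquad W_k=Y_k,\qquad W_{klw}=Y_kW_{lw}-\delta_{kl}\,\cS(I)W_w .
\end{equation}

Let $\Gamma=(\Gamma[w,w'])$ be a matrix indexed by $[m]^\ell$. For $0\le i,j\le\ell-k$, define the contraction
$$\Gamma^{i,j,k}[u,u';v,v']=\sum_{|x|=k}\Gamma[uxv,u'xv'],\qquad |u|=i,\quad |u'|=j .$$
The marginals $\Gamma_{\le i}=\Gamma^{i,i,\ell-i}$ and $\Gamma_{>i}=\Gamma^{0,0,i}$ are indexed by $(u,u')$ and $(v,v')$ respectively.

\begin{definition}
Matrices $\Gamma$ of trace one, given for infinitely many $\ell$, form a \emph{design of rate $\rho$} if, with $C$ independent of $\ell,i,j,k$,
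\begin{gather}
\|\Gamma_{\le i}\|_F\le C\rho^i,\qquad\|\Gamma_{>i}\|_F\le C\rho^{\ell-i},\label{eq:D1}\\
\|\Gamma^{i,j,k}-\delta_{ij}\,\Gamma_{\le i}\otimes\Gamma_{>i+k}\|_F\le C\rho^\ell.\label{eq:D2}
\end{gather}
A vector $\xi$ indexed by words is \emph{traceless} if $\sum_{k\in[m]}\xi_{ukkv}=0$ for all $u,v$. A design is \emph{blind} if its rows and columns are traceless and are supported on words beginning with the letter $1$.
\end{definition}

\begin{lemma}\label{lem:design}
The uniform design $\Gamma=m^{-\ell}I$ has rate $\rho$ for every $\rho\in[m^{-1/2},1)$. If $\rho\in(0,1)$ and $m>\rho^2+\rho^{-2}$, there is a blind design of rate $\rho$, defined for all multiples $\ell$ of some integer $L$.
\end{lemma}

Fix a design and admissible even lengths $\ell=\ell_n\to\infty$ with $\ell=o(\log n)$. Our central object is the operator
\begin{equation}\label{eq:T}
\cT(M)=\sum_{w,w'}\Gamma[w,w']\,W_wMW_{w'}^\top .
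\end{equation}
It has $n^{o(1)}$ terms and preserves each block of $\M$. By induction on \eqref{eq:wick}, $\sum\xi_wW_w=\sum\xi_wY_w$ for traceless $\xi$. So for a blind design $\cT$ is a function of the data alone. In a balanced model $\cS(I)$ is known, and any design can be used.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\cT$ on the row block, and let $\widehat U_1,\widehat U_2,\dots$ be orthonormal left singular vectors. Define $\widehat V_r$ in the same way on the column block, and put
$$\widehat K=\#\{r:\sigma_r\ge\ell^4\rho^\ell\sigma_1\}.$$

\begin{definition}\label{def:expr}
\emph{Expressions} in matrix variables $M_1,\dots,M_d$ are formed as follows. The two block projections and each $\cS(M_j)$ are expressions. So are products of expressions, and $\cS$ applied to an expression. Each variable is used exactly once.

Let $\Phi$ be an expression in which $\cS$ occurs $k$ times. Replace each $\cS(\cdot)$ by $Y_\bullet(\cdot)Y_\bullet$. This creates $2k$ \emph{slots}, which the brackets match by a non-crossing pairing $\pi_0$. For $w\in\{2,3\}^{2k}$, let $\Phi_w$ be the product with $Y_{w_i}$ in the $i$th slot. For a pairing $\pi$, let $\delta_\pi(w)$ be the indicator that paired letters of $w$ agree. Let $\Xi$ be the linear combination of the $\delta_\pi$, $\pi$ non-crossing, that satisfies
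\begin{equation}\label{eq:Xi}
\sum_{w\in\{2,3\}^{2k}}\Xi_w\delta_\pi(w)=\mathbf 1_{\{\pi=\pi_0\}}\quad\text{for all non-crossing }\pi .
\end{equation}
We define $\widehat\Phi(M_1,\dots,M_d)=\sum_w\Xi_w\,N^{-1}\tr\Phi_w(M_1,\dots,M_d)$.
\end{definition}

The tensor $\Xi$ exists and is unique because the $\delta_\pi$ are linearly independent. Indeed, in a suitable basis $e_\pm$ of $\mathbb C^2$ each pair contributes $e_+\otimes e_-+e_-\otimes e_+$. The lexicographically first word in $\delta_\pi$ then has $+$ exactly at the left ends of the pairs, and these determine a non-crossing $\pi$. For example, $\Phi=\cS(M_1)\cS(M_2)$ gives $\Xi=\frac13\delta_{12|34}-\frac16\delta_{14|23}$.

The estimators are equivariant under rescaling and $s_1\asymp1$. So \emph{in the proofs we assume $s_1=1$}, enlarging $\tau$ if necessary. Let $\Pi$ be the orthogonal projection onto the span of $\{E_r,F_r:r\le K_*\}$. For any integer $i$, let $\cS_*^i$ be the $i$th power of $\cS$ on the range of $\Pi$, extended by zero. Put
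$$\cU=\cT\cS_*^{-\ell},\qquad\cV=\cS_*^{-\ell}\cT,\qquad\omega=\ell^3(\rho/s_{K_*})^\ell .$$
By \eqref{eq:gap}, $\omega$ is exponentially small in $\ell$. The next two lemmas contain the probabilistic work.

\begin{lemma}\label{lem:low}
Assume \textbf{T1--T3} and \eqref{eq:gap}, and let the design have rate $\rho$. Then w.h.p.\ $\max_k\|Y_k\|\le C$ and
$$\|\cT-\cU\cT\|\le C\ell^3\rho^\ell,\qquad\|\cU\|+\|\cV\|\le C,\qquad\|\Pi\cU-\Pi\|+\|\cV\Pi-\Pi\|\le C\omega .$$
\end{lemma}

\begin{lemma}\label{lem:mom}
Assume in addition that $m\ge3$ and the design is blind. The following hold uniformly over $M,M_1,\dots,M_d$ in the unit ball of the range of $\Pi$.
\begin{enumerate}
\item[1.] W.h.p.\ the matrix $\cU M$ has operator norm at most $C$.
\item[2.] For every expression $\Phi$, $\ \widehat\Phi(\cU M_1,\dots,\cU M_d)-N^{-1}\tr\Phi(M_1,\dots,M_d)\pto0$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

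Condition (i) forces $m\ge3$. We use the blind design of Lemma \ref{lem:design}.

\textbf{Step 1: singular values and vectors.} We have $\cU\cT=\cU\cS_*^\ell\cV$. By Lemma \ref{lem:low}, w.h.p.\ the restrictions of $\cU$ and $\cV^\top$ to the range of $\Pi$ have all their singular values in $[1-C\omega,C]$. Weyl's inequality then gives, on either diagonal block,
$$s_r^\ell/2\le\sigma_r\le Cs_r^\ell\quad(r\le K_*),\qquad\sigma_{K_*+1}\le C\ell^3\rho^\ell .$$
Hence $\widehat K=K_*$ w.h.p. A unit vector $U$ in the span of $\widehat U_1,\dots,\widehat U_{K_*}$ equals $\cT M$ with $\|M\|_2\le1/\sigma_{K_*}$. Since $\cU=\cU\Pi$, this gives
\begin{equation}\label{eq:vec}
\|U-\cU\Pi U\|_2\le C\omega,\qquad\text{and so}\qquad\|\Pi U\|_2\ge1/C .
\end{equation}
The same holds on the column block. This proves part 3.

\textbf{Step 2: moments in a random basis.} For $U\in\{\widehat U_r,\widehat V_r:r\le K_*\}$, let $U^\circ$ be obtained by lowering to $\ell$ all singular values of the matrix $U$ that exceed $\ell$. This is the projection onto the convex set $\{\|M\|\le\ell\}$, which w.h.p.\ contains $\cU\Pi U$ by Lemma \ref{lem:mom}. Thus $\|U^\circ-\cU\Pi U\|_2\le C\omega$. Changing the $d$ arguments of $\widehat\Phi$ one at a time costs at most $C\ell^{d-1}\omega\to0$. So for any such $U_1,\dots,U_d$, repetitions allowed,
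\begin{equation}\label{eq:plug}
\widehat\Phi(U_1^\circ,\dots,U_d^\circ)-N^{-1}\tr\Phi(\Pi U_1,\dots,\Pi U_d)\pto0 .
\end{equation}
Put $\widetilde E_r=\cS(\Pi\widehat V_r)=\sum_tP_{tr}E_t$ and $\widetilde F_r=\cS(\Pi\widehat U_r)=\sum_tQ_{tr}F_t$. By \eqref{eq:S} and \eqref{eq:vec}, the $K_*\times K_*$ matrices $P^{\pm1},Q^{\pm1}$ are bounded w.h.p.

Taking $\Phi=\cS(M_1)\cdots\cS(M_d)$ in \eqref{eq:plug}, we consistently estimate every joint moment of the $\widetilde E_r$ and of the $\widetilde F_r$. The case $d=2$ gives symmetrized estimates $J_1$ of $P^\top P$ and $J_2$ of $Q^\top Q$. The expression $\cS(M_1)\cS(\cS(M_2))$ gives an estimate $J_3$ of $P^\top SQ$, because $\tr(\widetilde E_r\cS(\widetilde F_t))=\sqrt{pn}\,(P^\top SQ)_{rt}$.

\textbf{Step 3: change of basis.} W.h.p.\ $J_1$ and $J_2$ are positive definite with bounded inverses. Compute the singular value decomposition
$$J_1^{-1/2}J_3J_2^{-1/2}=O_1\widehat SO_2^\top,\qquad \widehat S=\operatorname{diag}(\widehat s_1,\dots,\widehat s_{K_*}).$$
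The matrices $PJ_1^{-1/2}O_1$ and $QJ_2^{-1/2}O_2$ are within $o_P(1)$ of orthogonal matrices $O$ and $O'$, and $O^\top SO'=\widehat S+o_P(1)$. Comparing singular values gives $\widehat S=S+o_P(1)$, which completes part 1.

It follows that $O^\top S^2O=S^2+o_P(1)$. Taking square roots, $O^\top SO=S+o_P(1)$, and hence $O'=O+o_P(1)$. Define $\widehat\alpha$ by applying the known matrix $J_1^{-1/2}O_1$ to each index of the estimated moments of the $\widetilde E_r$. Define $\widehat\beta$ likewise with $J_2^{-1/2}O_2$. The $E_r,F_r$ with $r\le K_*$ have bounded operator norms by \eqref{eq:S}, so part 2 follows by multilinearity. \qed

\subsection{Applications}

Consistency of an estimated distribution refers to the L\'evy--Prokhorov metric.

\begin{corollary}\label{cor:dist}
Under the conditions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[1.] If the $A_r$ commute, the joint spectral distribution of $(E'_1,\dots,E'_{K_*})$ can be estimated consistently. The same holds for the $B_r$ and $F'_r$.
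\item[2.] If $s_{K_*+1}=0$, then $F^\Sigma$ can be estimated consistently, with or without commutativity.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases the target distributions lie in a fixed compact set, and we have consistent estimates $\widehat\mu_{\mathbf k}$ of all their moments. In the second case these are
$$\widehat\mu_k=\sum_{r_1,\dots,r_k}\widehat s_{r_1}\cdots\widehat s_{r_k}\,\widehat\alpha(r_1,\dots,r_k)\widehat\beta(r_1,\dots,r_k).$$
Among distributions $\mu$ with finitely many rational atoms and rational weights, choose one that minimizes $\sum_{\mathbf k}2^{-|\mathbf k|}\min\{1,|\widehat\mu_{\mathbf k}-\int x^{\mathbf k}d\mu|\}$ to within $1/n$. Each of its moments differs from that of the target by $o_P(1)$. The method of moments, applied along subsequences, gives the claim.
\end{proof}

\begin{corollary}
For $\kappa>1$, let $m^*(\kappa)$ be the least $m$ for which some estimator of $F^\Sigma$ is consistent along every sequence of models satisfying \textbf{T1--T3} and $s_1/s_{K_0}\le\kappa$. Then
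$$\lceil\kappa^2\rceil\le m^*(\kappa)\le\lfloor\kappa^2+\kappa^{-2}\rfloor+1 .$$
\end{corollary}

\begin{proof}
For the lower bound, take $s=1/\kappa$ in Theorem \ref{thm:lb}. For the upper bound, apply Corollary \ref{cor:dist} with $\rho$ slightly below $1/\kappa$, along subsequences on which $K_*=K_0$ is constant.
\end{proof}

The two bounds agree unless $[\kappa^2,\kappa^2+\kappa^{-2}]$ contains an integer. In that case they differ by one, and we do not determine which is correct.

\begin{remark}\label{rem:easy}
Equation \eqref{eq:plug} holds for every expression, so it can also give information on components below the threshold. Expressions without variables, such as products of the $\cS^j(I_p)$ and $\cS^j(I_n)$, use only two replicates. In a balanced model they are multiples of the block projections and carry no information.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

\begin{enumerate}
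\item By Appendix \ref{app:trunc}, we may assume in Lemmas \ref{lem:low} and \ref{lem:mom} that the innovations are bounded by $2n^{1/2-\epsilon}$, for some $\epsilon\in(0,1/2)$.
\item In Section \ref{sec:ess} we regard random matrices as multiplication operators on $L^2$. On functions of low Hoeffding degree, $Y_k$ is nearly the sum of a creation and an annihilation operator. Norm bounds on such functions imply bounds w.h.p.
\item In Section \ref{sec:low} we move all annihilators in $\cT$ to the right. Every resulting term contains a single power of $\cS$. Condition \eqref{eq:D2} discards the terms in which the two words are misaligned, and the rest factorize.
\item In Section \ref{sec:mom} we expand $\widehat\Phi$ over non-crossing pairings. The tensors $\Gamma$ and $\Xi$ annihilate all of them but one.
\item In Section \ref{sec:lb} we bound the second moment of a likelihood ratio. It reduces to an exponential moment of the principal angles between two random subspaces.
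\end{enumerate}

\section{Essential Quantities and Results}\label{sec:ess}

Index the innovations by $\beta=(k,\alpha)$, where $\alpha=(r,i,j)$. Then
$$Y_k=\sum_\alpha z_{k\alpha}R_\alpha,\qquad R_\alpha=(pn)^{-1/4}(x_\alpha y_\alpha^\top+y_\alpha x_\alpha^\top),$$
with $x_\alpha=A_r^{1/2}e_i\oplus0$ and $y_\alpha=0\oplus B_r^{1/2}e_j$. In particular $\|R_\alpha\|\le Cn^{-1/2}$, and
\begin{equation}\label{eq:RMR}
\sum_\alpha R_\alpha MR_\alpha=\cS(M)+(pn)^{-1/2}\sum_r(A_rM^\top B_r+B_rM^\top A_r).
\end{equation}

Let $\cH$ be the space of square-integrable functions of the innovations. Let $\E_\beta$ denote integration over $z_\beta$ alone, and put
$$\nu_\beta=1-\E_\beta,\qquad a_\beta f=\E_\beta(z_\beta f),\qquad a_\beta^*f=z_\beta\E_\beta f .$$
Operators with different indices commute. We have $a_\beta=a_\beta\nu_\beta$, $\|a_\beta\|=1$, and
\begin{equation}\label{eq:site}
z_\beta=a_\beta+a_\beta^*+\nu_\beta z_\beta\nu_\beta,\qquad
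a_\beta a_{\beta'}^*=a_{\beta'}^*a_\beta+\delta_{\beta\beta'}(1-\nu_\beta-a_\beta^*a_\beta).
\end{equation}
The \emph{level} is the eigenvalue of $\sum_\beta\nu_\beta$, that is, the degree in the Hoeffding decomposition. Multiplication by $z_\beta$ changes it by at most one.

On $\R^N\otimes\cH$ define $\an_k=\sum_\alpha R_\alpha\otimes a_{k\alpha}$ and $\cn_k=\an_k^*$. For words, write $\an_w=\an_{w_1}\an_{w_2}\cdots$ and $\cn_w=\cn_{w_1}\cn_{w_2}\cdots$. Identify $\M$ with $\R^N\otimes\R^N$, so that $(P\otimes Q)M=PMQ^\top$. On $\M\otimes\cH$, the operators $\an_k,\cn_k$ act through the first factor $\R^N$, and their copies $\an'_k,\cn'_k$ act through the second. Note that $\cn_k$ commutes with $\cn'_l$, and $\an_k$ with $\an'_l$.

\begin{lemma}\label{lem:rel}
Let $M$ be a non-random matrix with $\|M\|\le1$. Let $Q$ be a non-random operator on $\M$ of norm at most $1$ and rank at most $2K$. For $D\ge1$, each of the following operators has norm at most $CDn^{-\epsilon}$ on vectors of level at most $D$:
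\begin{align*}
&\text{(a)}\ \ Y_k-\an_k-\cn_k, &&\text{(b)}\ \ \an_kM\cn_l-\delta_{kl}\,\cS(M),\\
&\text{(c)}\ \ \an_k\cn'_l-\cn'_l\an_k-\delta_{kl}\,\cS, &&\text{(d)}\ \ \an_kQ\ \text{ and }\ \an'_kQ .
\end{align*}
\end{lemma}

\begin{proof}
If $\psi$ has level at most $D$, then $\sum_\beta\|a_\beta\psi\|^2\le\sum_\beta\|\nu_\beta\psi\|^2\le D\|\psi\|^2$. Hence, on such vectors,
\begin{equation}\label{eq:two}
\Bigl\|\sum_\beta\nu_\beta T_\beta\nu_\beta\Bigr\|\le D\max_\beta\|T_\beta\|,\qquad
\Bigl\|\sum_{\gamma,\alpha}T_{\gamma\alpha}\otimes a_{l\gamma}^*a_{k\alpha}\Bigr\|\le D\,\|(T_{\gamma\alpha})\| .
\end{equation}
Here the summands on the left are assumed to preserve the level, and $(T_{\gamma\alpha})$ is a block matrix. The first inequality and \eqref{eq:site} give (a).

For (b) and (c), insert the second identity of \eqref{eq:site}. The terms containing $\nu_\beta+a_\beta^*a_\beta$ contribute at most $CD/n$, by \eqref{eq:two}. The last sum in \eqref{eq:RMR} contributes at most $C/n$. This proves (c). For (b), it remains to show that the block matrix $T_{\gamma\alpha}=R_\alpha MR_\gamma$ has norm at most $C/n$.

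For fixed $r$, $R_\alpha$ is a sum of two terms $(pn)^{-1/4}Pe_ie_j^\top P'$. Here $P,P'$ are bounded, and $(i,j)$ are the two indices of $\alpha$ in one of the two orders. So $(T_{\gamma\alpha})$ is a sum of $4K^2$ block matrices. Up to the factor $(pn)^{-1/2}$ and bounded outer factors, each has blocks $g_{ji'}e_ie_{j'}^\top$, where $\alpha=(i,j)$, $\gamma=(i',j')$ and $\|g\|\le C$. Such a block matrix acts by
$$e_i\otimes e_j\otimes e_{j'}\longmapsto g^\top e_j\otimes e_{j'}\otimes e_i ,$$
so its norm is $\|g\|$. This proves (b).

Finally, the map $t\mapsto\sum_\alpha t_\alpha R_\alpha M'$ from Euclidean space to $\M$ has norm at most $Cn^{-1/2}\|M'\|_2$. Thus $\|\an_k(M'\otimes\psi)\|\le C\sqrt{D/n}\,\|M'\|_2\|\psi\|$, and likewise for $\an'_k$. Letting $M'$ run over an orthonormal basis of the range of $Q$ gives (d).
\end{proof}

\textbf{Convention:} For an operator $T$, we write $T=O(x)$ if there is a $C$ such that, for every fixed $t$ and all large $n$, $T$ has norm at most $Cx$ on vectors of level at most $t\log^2n$. We write $T\approx T'$ if $T-T'=O(n^{-\epsilon'})$ for every $\epsilon'<\epsilon$. All operators below change the level by at most $C\ell$, so such bounds pass to products and adjoints. By (b), $\cn_k=O(1)$. Since $C^\ell=n^{o(1)}$, we may apply Lemma \ref{lem:rel} up to $C^\ell$ times inside products of $C\ell$ bounded factors and still obtain a relation $\approx$. For the same reason, errors hidden in $\approx$ are $O(\rho^\ell)$.

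\begin{lemma}\label{lem:transfer}
Let $\Delta$ be a random square matrix of dimension at most $N^2$ whose entries are polynomials of degree at most $C\ell$ in the innovations. If $\Delta=O(x)$ as a multiplication operator, then $\|\Delta\|\le Cx$ w.h.p.
\end{lemma}

\begin{proof}
Let $h=\lceil\log n\rceil$. Constants have level zero, and $h\ell=o(\log^2n)$. So for an orthonormal basis $(e_i)$,
$$\E\|\Delta\|^{4h}\le\sum_i\E\|(\Delta^\top\Delta)^he_i\|^2\le N^2(Cx)^{4h}.$$
By Markov's inequality, $\mathbb P(\|\Delta\|>eCx)\le N^2n^{-4}$.
\end{proof}

In particular, $\|Y_k\|\le C$ w.h.p.

\begin{lemma}\label{lem:row}
Uniformly in $i\le\ell$, the row operator $(\psi_u)\mapsto\sum_{|u|=i}\cn_u\psi_u$ and the column operator $\psi\mapsto(\an_u\psi)_{|u|=i}$ are $O(1)$. Consequently, let $\Lambda$ be an array indexed by four words of given lengths at most $\ell$, and let $Q$ be a non-random operator on $\M$. Then
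$$\sum\Lambda[u,u';v,v']\,\cn_u\cn'_{u'}\,Q\,\an_v\an'_{v'}=O(\|\Lambda\|_F\|Q\|).$$
\end{lemma}

\begin{proof}
By (b), $\cn_u^*\cn_v\approx\delta_{uv}\cS^i(I)$ for $|u|=|v|=i$. By \eqref{eq:S} and $s_1=1$, we have $\|\cS^i(I)\|\le C$ for all $i$. This bounds the row operator. The column operator is its adjoint, up to reversal of the words. The displayed sum is the composition of two column operators, the operator $\Lambda\otimes Q$, and two row operators. Here $\Lambda$ is viewed as a matrix, and $\|\Lambda\|\le\|\Lambda\|_F$.
\end{proof}

\begin{lemma}\label{lem:normal}
For words of length at most $\ell$,
\begin{align}
W_w&\approx\sum_{w=uv}\cn_u\an_v,\label{eq:n1}\\
W_w\otimes W_{w'}&\approx\sum_{w=uxv,\ w'=u'xv'}\cn_u\cn'_{u'}\,\cS^{|x|}\,\an_v\an'_{v'} .\label{eq:n2}
\end{align}
The sums are over all factorizations, and empty words are allowed.
\end{lemma}

\begin{proof}
Let $\mathsf W_w$ be the right side of \eqref{eq:n1}. Then $(\an_k+\cn_k)\mathsf W_{lw}=\mathsf W_{klw}+\an_k\cn_l\mathsf W_w$. By (a) and (b), this is the recursion \eqref{eq:wick}, which proves \eqref{eq:n1}.

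By (d) and its adjoint, $\an_l\cS\approx0$ and $\cS\cn'_l\approx0$. Moving $\an_l$ through $\cn'_y$ by (c) therefore gives
$$\an_l\cn'_y\approx\cn'_y\an_l+\sum_{y=u'l}\cn'_{u'}\cS,$$
where the sum is empty unless $y$ ends in $l$. We claim that
$$\an_t\cn'_y\approx\sum_{t=xv,\ y=u'x}\cn'_{u'}\cS^{|x|}\an_v .$$
This follows by induction on the length of $t$. Multiply on the left by $\an_l$ and use the previous display. The term $\cn'_{u'}\an_l\cS^{|x|}\an_v$ survives only when $x$ is empty, and the other term replaces $x$ by $lx$. Applying the claim to the product of two copies of \eqref{eq:n1} gives \eqref{eq:n2}.
\end{proof}

\section{Low-Rank Structure of \texorpdfstring{$\cT$}{T}}\label{sec:low}

\subsection{Proof of Lemma \ref{lem:low}}

By \eqref{eq:T} and \eqref{eq:n2},
$$\cT\approx\sum_{i,j,k}\ \sum_{u,u',v,v'}\Gamma^{i,j,k}[u,u';v,v']\,\cn_u\cn'_{u'}\,\cS^k\,\an_v\an'_{v'} .$$
Define
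$$\mathsf L_i=\sum\Gamma_{\le i}[u,u']\,\cn_u\cn'_{u'},\qquad\mathsf R_j=\sum\Gamma_{>\ell-j}[v,v']\,\an_v\an'_{v'} .$$
Then $\mathsf L_0=\mathsf R_0=1$. By \eqref{eq:D1} and Lemma \ref{lem:row}, $\mathsf L_i=O(\rho^i)$ and $\mathsf R_j=O(\rho^j)$. By \eqref{eq:D2} and the same lemma,
$$\cT=\sum_{i+j\le\ell}\mathsf L_i\cS^{\ell-i-j}\mathsf R_j+O(\ell^3\rho^\ell).$$

Condition \eqref{eq:gap} gives $\|\cS^k-\cS_*^k\|\le\rho^k$ for $k\ge0$, and $\|\cS_*^k\|\le\rho^k$ for $k<0$. So we may replace $\cS^{\ell-i-j}$ by $\cS_*^{\ell-i-j}$ and then extend the sum to all $i,j\le\ell$, at a cost $O(\rho^\ell)$ per term. The sum now factorizes:
\begin{equation}\label{eq:fact}
\cT=\mathsf U\cS_*^\ell\mathsf V+\mathsf E,\qquad
\mathsf U=\sum_{i=0}^\ell\mathsf L_i\cS_*^{-i},\qquad\mathsf V=\sum_{j=0}^\ell\cS_*^{-j}\mathsf R_j,\qquad\mathsf E=O(\ell^3\rho^\ell).
\end{equation}
Since $s_{K_*}\ge\rho+\delta$, both $\mathsf U$ and $\mathsf V$ are $O(1)$.

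By (d), $\Pi\mathsf L_i\approx0$ and $\mathsf R_i\Pi\approx0$ for $i\ge1$. Hence $\Pi\mathsf U\approx\Pi\approx\mathsf V\Pi$. Also $\mathsf U=\mathsf U\Pi$ and $\mathsf V=\Pi\mathsf V$. Multiplying \eqref{eq:fact} by $\cS_*^{-\ell}$ on either side gives
\begin{equation}\label{eq:UV}
\cU\approx\mathsf U+\mathsf E\cS_*^{-\ell}=\mathsf U+O(\omega),\qquad\cV\approx\mathsf V+\cS_*^{-\ell}\mathsf E=\mathsf V+O(\omega).
\end{equation}
Thus $\cU$ and $\cV$ are $O(1)$, while $\Pi\cU-\Pi$ and $\cV\Pi-\Pi$ are $O(\omega)$. Finally $\mathsf U\mathsf U\approx\mathsf U$, so
$$\cT-\cU\cT\approx\cT-\mathsf U\cT-\mathsf E\cV\approx\mathsf E-\mathsf U\mathsf E-\mathsf E\cV=O(\ell^3\rho^\ell).$$
The operators in the statement of the lemma are polynomials of degree at most $4\ell$ in the innovations. Lemma \ref{lem:transfer} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bal}}

In a balanced model, $\cS(I)=\sqrt{n/p}\,I_p\oplus\sqrt{p/n}\,I_n$ and $\cS^2(I)=I$. A positive unital map has spectral radius one, so $s_1=1$. We use the uniform design, and we let $\widehat U_r,\widehat V_r$ be the singular vectors of Section \ref{sec:constr}. Lemma \ref{lem:low} applies with $K_*=r$ and any $\rho$ strictly between $\max(m^{-1/2},\bar s_{r+1})$ and $\bar s_r$.

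For this design, $\mathsf L_i=\mathsf L_1^i$ with $\mathsf L_1=m^{-1}\sum_k\cn_k\cn'_k$. Two applications of (b) give
$$\mathsf L_1^*\mathsf L_1\approx m^{-1}\cS(I)\otimes\cS(I).$$
The right side is the scalar $n/(mp)$ on the row block and the scalar $p/(mn)$ on the column block, and $\mathsf L_1$ exchanges these blocks. So for $i<j$, the operator $\Pi\mathsf L_i^*\mathsf L_j\Pi$ reduces on each block to a multiple of $\Pi\mathsf L_1^{j-i}\Pi\approx0$. For even $i$, $\mathsf L_i^*\mathsf L_i\approx m^{-i}$ on the row block. For odd $i$, $\mathsf L_i^*\mathsf L_i\approx m^{-i}p/n$ on the column block.

Put $U_t=\cU E_t=s_t^{-\ell}\cT E_t$ and $x_t=1/(m\bar s_t^2)$ for $t\le r$. The vectors $\cS_*^{-i}E_t$ are orthogonal for different $t$. They have norm $s_t^{-i}\|E_t\|_2$, and they lie in the row block for even $i$ and in the column block for odd $i$. Expanding $\mathsf U^*\mathsf U$ and using \eqref{eq:UV} and Lemma \ref{lem:transfer}, we obtain
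\begin{equation}\label{eq:gram}
\frac1p\tr(U_t^\top U_{t'})\pto\delta_{tt'}\Bigl(\sum_{i\text{ even}}x_t^i+c\sum_{i\text{ odd}}x_t^i\Bigr)=\delta_{tt'}\,\frac{1+cx_t}{1-x_t^2}.
\end{equation}

Step 1 of Section \ref{sec:proofmain} used only Lemma \ref{lem:low}. By \eqref{eq:vec}, the span of $\widehat U_1,\dots,\widehat U_r$ is within $o_P(1)$ of the span of $U_1,\dots,U_r$. Taking $K_*=r-1$ and $\rho\in(\bar s_r,\bar s_{r-1})$, the same holds with $r-1$ in place of $r$. The $U_t$ are asymptotically orthogonal, so $\widehat U_r=\pm U_r/\|U_r\|_2+o_P(1)$. Lemma \ref{lem:low} gives $p^{-1}\tr(U_rE_r)\pto1$, and the first limit follows from \eqref{eq:gram}. Exchanging $p$ and $n$ gives the second. \qed

\section{The Moment Part}\label{sec:mom}

We prove Lemma \ref{lem:mom}. By multilinearity, it suffices to treat non-random arguments from an orthonormal basis of the range of $\Pi$. For such an $M$, \eqref{eq:S} gives $\|\cS_*^{-i}M\|\le Cs_{K_*}^{-i}$.

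\subsection{The operator norm of \texorpdfstring{$\cU M$}{UM}}

By \eqref{eq:n1}, as operators on $\R^N\otimes\cH$,
$$\cU M\approx\sum\Gamma[uv,u'v']\,\cn_u\an_v\,(\cS_*^{-\ell}M)\,\an_{v'}^*\cn_{u'}^* .$$
Fix the lengths of $u$ and $u'$, and suppose that $|u|\le|u'|=i$. Applying (b) $\ell-i$ times forces $v=yv'$ for a word $y$. It leaves
$$\sum_{u,y,u'}\Gamma_{\le i}[uy,u']\,\cn_u\an_y\,(\cS_*^{-i}M)\,\cn_{u'}^* .$$
By Lemma \ref{lem:row}, the row $(\cn_u)_u$ is $O(1)$ and the column $(\an_y(\cS_*^{-i}M)\cn_{u'}^*)_{y,u'}$ is $O(s_{K_*}^{-i})$. So by \eqref{eq:D1} the sum is $O((\rho/s_{K_*})^i)$. The case $|u'|\le|u|$ is symmetric.

There are $2i+1$ pairs of lengths with maximum $i$, and $\sum_i(2i+1)(\rho/s_{K_*})^i\le C$. Hence $\cU M=O(1)$, and Lemma \ref{lem:transfer} proves part 1.

\subsection{Cancellation of the errors}

We first record a trace formula. Let $\Theta=Q_0Y_{w_1}Q_1\cdots Y_{w_t}Q_t$, where $t\le C\ell$ and the $Q_i$ are non-random with $\prod\|Q_i\|\le C^\ell$. For a non-crossing pairing $\pi$, let $\Theta_\pi$ be obtained by replacing each pair $Y(\cdot)Y$ by $\cS(\cdot)$, from the inside out. Then
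\begin{equation}\label{eq:trace}
\Bigl\|N^{-1}\tr\Theta-\sum_\pi\delta_\pi(w)\,N^{-1}\tr\Theta_\pi\Bigr\|_{L^2}\le n^{-\epsilon+o(1)} .
\end{equation}
To see this, replace each $Y$ by $\an+\cn$ and expand. In each monomial, apply (b) as long as an annihilator stands directly before a creator. The monomials that reduce completely correspond to the non-crossing pairings, with annihilators at the left ends of the pairs. Every other monomial reduces to one that begins with $Q\cn_k$ or ends with $\an_kQ$, for a non-random matrix $Q$. Let $\iota:\cH\to\M\otimes\cH$ be the isometry $\psi\mapsto I\otimes\psi$. Then $\iota^*\Theta\iota$ is multiplication by $N^{-1}\tr\Theta$, while (d) gives $\an_kQ\iota\approx0$ and $\iota^*Q\cn_k\approx0$. Evaluating at $\psi=1$ proves \eqref{eq:trace}.

Now substitute
$$\cU M_j=\sum\Gamma[w,w']\,Y_w(\cS_*^{-\ell}M_j)Y_{w'}^\top$$
into $\widehat\Phi$ and apply \eqref{eq:trace}. The absolute values of the coefficients sum to at most $C^\ell$, so the total error tends to zero in $L^2$.

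The positions in the resulting product are the slots of $\Phi$ together with $d$ \emph{strings} of $2\ell$ positions, one for each variable. We number the strings from left to right. The coefficient of a pairing $\pi$ is the contraction of $\Xi\otimes\Gamma^{\otimes d}$ along $\pi$. Suppose it is nonzero. Then:
\begin{enumerate}
\item[(A)] No pair lies within one half of a string. Otherwise two adjacent positions of that half would be paired, and $\Gamma$ is traceless.
\item[(B)] The first and last positions of a string are not paired with slots. They carry the letter $1$, and the slots carry $2$ or $3$.
\end{enumerate}
Suppose an end position of a string is paired within that string. By (A) and the non-crossing property, the whole string is then paired with itself by $\ell$ nested pairs. Call such a string \emph{closed}, and the others \emph{open}. By (B), each end position of an open string is paired into another open string.

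We show that no string is open. Otherwise choose a pair joining two strings $j<j'$, with $j'-j$ minimal. An open string between them would give a pair with a smaller difference, so all strings between them are closed. The last position of $j$ is then paired into $j'$, and the first position of $j'$ is paired into $j$. As $\pi$ is non-crossing, these two positions are paired with each other. Hence the slots between the two strings are paired among themselves, by a non-crossing pairing $\gamma$.

These slots form an interval. Its first element is the slot directly after string $j$, whose partner in $\pi_0$ is the slot directly before that string. So $\gamma\not\subset\pi_0$. Let $\Xi_\gamma$ be the contraction of $\Xi$ along $\gamma$. Contracting two adjacent indices maps a non-crossing $\delta_\pi$ to a multiple of another one. So $\Xi_\gamma$ lies in the span of the $\delta_{\pi'}$, with $\pi'$ non-crossing on the remaining slots. By \eqref{eq:Xi}, it is orthogonal to each of them, since $\gamma\cup\pi'\ne\pi_0$. Thus $\Xi_\gamma=0$, and the coefficient of $\pi$ vanishes. This is a contradiction.

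So all strings are closed, and the $j$th contributes $\tr(\Gamma)\,\cS^\ell\cS_*^{-\ell}M_j=M_j$. By \eqref{eq:Xi}, the slots are paired by $\pi_0$, with coefficient one. The sum over pairings therefore equals $N^{-1}\tr\Phi(M_1,\dots,M_d)$. This proves part 2. \qed

\section{The Lower Bound}\label{sec:lb}

We prove Theorem \ref{thm:lb} by the second moment method, used as in \cite{BM}. For even $p$ and $n$, let $E$ and $F$ be independent, uniformly distributed symmetric orthogonal matrices of trace zero, of sizes $p$ and $n$. The covariance
\begin{equation}\label{eq:prior}
\Sigma=I+sE\otimes F=\frac{I+E}2\otimes(I+sF)+\frac{I-E}2\otimes(I-sF)
\end{equation}
defines a balanced commuting model with $(s_1,s_2)=(1,s)$ and $E_2=\pm E$. Let $L_{E,F}$ be the likelihood ratio of $m$ replicates with respect to $\Sigma=I$. Let $\E_0$ denote expectation under $\Sigma=I$.

Take an independent copy $(\widetilde E,\widetilde F)$ of $(E,F)$. Put $u_k=\frac12\tr(E\widetilde E)^k$ and $u'_k=\frac12\tr(F\widetilde F)^k$, and define
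$$\Psi=\sum_{k\ge1}\frac{ms^{2k}}ku_k^2,\qquad\Psi'=\sum_{k\ge1}\frac{ms^{2k}}k(u_k')^2 .$$
Since $s<1$, Gaussian integration gives
\begin{equation}\label{eq:second}
\E_0L_{E,F}L_{\widetilde E,\widetilde F}=\det(I-s^2E\widetilde E\otimes F\widetilde F)^{-m/2}=\exp\Bigl(2m\sum_{k\ge1}\frac{s^{2k}}ku_ku_k'\Bigr)\le e^{\Psi+\Psi'} .
\end{equation}
The next lemma is proved in Appendix \ref{app:lb}.

\begin{lemma}\label{lem:angles}
If $ms^2<1$, then $\sup_p\E(1+\Psi)e^\Psi<\infty$.
\end{lemma}

\textbf{Proof of part 1.} Average the risk over \eqref{eq:prior}, and apply the Cauchy--Schwarz inequality in the Frobenius inner product. Since $\|\widehat E\otimes\widehat E\|_F=p$, \eqref{eq:second} gives
$$\E(\tr\widehat EE)^2=\E_0\bigl\langle\widehat E\otimes\widehat E,\ \E_{E,F}[L_{E,F}\,E\otimes E]\bigr\rangle\le p\,\bigl(\E\,4u_1^2e^{\Psi+\Psi'}\bigr)^{1/2}\le Cp .$$
The last step uses $u_1^2\le C\Psi$, the independence of $\Psi$ and $\Psi'$, and Lemma \ref{lem:angles}. For some $(E,F)$ the expectation is at most this average.

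\textbf{Proof of part 2.} Let $(\lambda_1,\lambda_2)=(1/3,2/3)$. Split the rows and the columns in these proportions, with coordinate projections $P_j$ and $Q_j$. For $i=1,2$, put
$$\Sigma_0=\sum_{j=1}^2\lambda_j^{-1}P_j\otimes Q_j,\qquad\Sigma_i=\Sigma_0+s\lambda_i^{-1}E\otimes F,$$
where $E,F$ are drawn as above on the ranges of $P_i,Q_i$. By \eqref{eq:prior}, $\Sigma_i$ is a commuting model with $K=3$, and its singular values are $(1,1,s)$. The distribution $F^{\Sigma_i}$ and the number $p^{-1}\tr E_3^4=1/\lambda_i$ depend only on $i$, and both differ for $i=1$ and $i=2$.

An estimator that is consistent along every sequence of these models is uniformly consistent over them. It would therefore distinguish the two mixtures with error probabilities tending to zero.

Let $L_i$ be the likelihood ratio of the $i$th mixture with respect to $\Sigma_0$. Under $\Sigma_0$, $L_1$ and $L_2$ depend on different blocks of the data, so they are independent. They have mean one. By \eqref{eq:second} and Lemma \ref{lem:angles}, their second moments are at most $C$. The Paley--Zygmund inequality gives $\mathbb P(L_i\ge1/2)\ge1/(4C)$. The sum of the two error probabilities of any test is then at least $\E\min(L_1,L_2)\ge1/(32C^2)$. This is a contradiction. \qed

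\appendix

\section{Truncation, Centering and Scaling}\label{app:trunc}

Choose $\epsilon\in(0,1/2)$ with $(1/2-\epsilon)(4+\eta)>2$, and put $b=n^{1/2-\epsilon}$. By \textbf{T2} and a union bound, w.h.p.\ every innovation $z$ equals $\widehat z=z\mathbf 1_{\{|z|\le b\}}$. Also
$$|\E\widehat z|\le\tau b^{-3-\eta}\le Cn^{-3/2},\qquad|1-\operatorname{Var}\widehat z|\le Cb^{-2-\eta}\le Cn^{-1}.$$
So the standardized variable $\widetilde z$ satisfies $|\widetilde z|\le2b$ and $\E|\widehat z-\widetilde z|^2\le Cn^{-2}$. Let $\widetilde Y_k$ be built from the $\widetilde z$. Bounding operator norms by Frobenius norms gives $\|Y_k-\widetilde Y_k\|=O_P(n^{-1/2})$. The operator $\cS$ is unchanged, and $\|\widetilde Y_k\|\le C$ w.h.p.\ by Section \ref{sec:ess}.

Each quantity in Lemmas \ref{lem:low} and \ref{lem:mom} and in \eqref{eq:gram} is a sum of at most $C^\ell$ products of at most $C\ell$ bounded factors. Replacing $\widetilde Y_k$ by $Y_k$ changes it by $O_P(C^\ell n^{-1/2})=o_P(\rho^\ell)$. So these statements hold for the original innovations.

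\section{Results related to the designs}

We prove Lemma \ref{lem:design}. A design of rate $\rho$ also has every larger rate.

\textbf{The uniform design.} We have $\|\Gamma_{\le i}\|_F=m^{-i/2}$ and $\|\Gamma_{>i}\|_F=m^{-(\ell-i)/2}$. For $i=j$, the left side of \eqref{eq:D2} vanishes. Let $i<j$; the other case is symmetric. The equation $uxv=u'xv'$ determines the letters of $x$ one after another from $u'$. So every entry of $m^\ell\Gamma^{i,j,k}$ is $0$ or $1$. Each word of length $\ell$ produces at most one nonzero entry. Hence
\begin{equation}\label{eq:shift}
\|\Gamma^{i,j,k}\|_F\le m^{-\ell/2}\qquad(i\ne j).
\end{equation}

\textbf{The blind design.} Here $m\ge3$. Let $q>2$ be the larger root of $q+q^{-1}=m$. The hypothesis says that $\rho>q^{-1/2}$.

Let $\mathcal K_h$ be the space of traceless vectors of length $h$, and let $d_h$ be its dimension. This is the range of the Jones--Wenzl projection \cite{We}, but we need only a dimension bound. The space $\mathcal K_{h+1}$ is the kernel of the map $\mathcal K_h\otimes\R^m\to\mathcal K_{h-1}$ that contracts the last two indices. So $d_{h+1}\ge md_h-d_{h-1}$. Since $d_0=1$ and $d_1=m$, induction gives $d_{h+1}\ge qd_h$. Let $\mathcal K_h^\circ\subset\mathcal K_h$ consist of the vectors supported on words that neither begin nor end with $3$. Then
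$$\dim\mathcal K_h^\circ\ge d_h-2d_{h-1}\ge(1-2/q)q^h .$$

We insert markers as in a synchronizable code \cite{GG}. Fix $g\ge2$ and put $L=g^2+g+1$. Let $\mathcal C$ be the span of the vectors of length $L$ of the form
$$\underbrace{e_1\otimes e_2\otimes e_1\otimes\cdots}_{g\text{ factors}}\ \otimes\,e_3\otimes\xi_1\otimes e_3\otimes\cdots\otimes\xi_g\otimes e_3,\qquad\xi_t\in\mathcal K^\circ_{g-1}.$$
Its dimension $d$ is at least $((1-2/q)q^{g-1})^g$. So we can choose $g$ with $d^{-1/(2L)}\le\rho$. Let $P$ be the orthogonal projection onto $\mathcal C$, and put
$$\Gamma=(P/d)^{\otimes h},\qquad\ell=hL .$$
All vectors of $\mathcal C^{\otimes h}$ are traceless and begin with the letter $1$, so $\Gamma$ is blind. Each marginal is a tensor power of $P/d$ times a positive semi-definite matrix of trace one on fewer than $L$ letters. This gives \eqref{eq:D1}.

Contracting one pair of indices multiplies the Frobenius norm by at most $\sqrt m$. So for $k<2L$, both terms in \eqref{eq:D2} have norm at most $C\rho^\ell$. For $k\ge2L$ there are three cases.
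\begin{enumerate}
\item If $i=j$, the contracted positions straddle a boundary between two blocks of $L$ letters. The two terms in \eqref{eq:D2} are then equal.
\item If $L$ does not divide $i-j$, the word $x$ covers a complete run $1212\cdots$ of length $g$ in the first word. In the second word these letters occupy $g$ consecutive positions that do not begin a block. Every such window contains a marker $3$. Hence $\Gamma^{i,j,k}=0$.
\item If $i-j$ is a nonzero multiple of $L$, first contract the complete blocks covered by $x$. In an orthonormal basis of $\mathcal C$, this is \eqref{eq:shift} for words of length $h$ over $d$ letters. The result has norm at most $d^{-h/2}\le\rho^\ell$. Fewer than $2L$ contractions remain, and they cost a constant factor. \qed
\end{enumerate}

\section{Results related to the lower bound}\label{app:lb}

We prove Lemma \ref{lem:angles} by a loop equation, in the manner of \cite{Jo}. An analogous integral over the unitary group appears in the study of the Hagedorn transition \cite{Ah}.

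Put $d=p/2$ and $a_k=ms^{2k}$, so that $a_k\le a_1<1$. Since $\Psi\le Cd^2$, we may assume that $d$ is large. The eigenvalues of $E\widetilde E$ are $e^{\pm\mathrm i\theta_j}$, $j\in[d]$, where the $\theta_j/2$ are the principal angles between the $+1$ eigenspaces. Thus $u_k=\sum_j\cos k\theta_j$. The numbers $y_j=\cos^2(\theta_j/2)$ are the eigenvalues of a $d\times d$ matrix beta variable with parameters $(d/2,d/2)$. Their density is proportional to $\prod_j(y_j(1-y_j))^{-1/2}\prod_{i<j}|y_i-y_j|$ \cite[Theorem 3.3.4]{Mu}. So with respect to the uniform distribution on $(0,\pi)^d$, the angles have density
$$f(\theta)=\mathcal Z^{-1}\prod_{i<j}|2\cos\theta_i-2\cos\theta_j| .$$
The logarithm of each factor has mean zero, so $\mathcal Z\ge1$ by Jensen's inequality.

\textbf{Large deviations.} Let $t=1-1/d$. Use the identity
$$|2\cos\theta-2\cos\theta'|=|1-e^{\mathrm i(\theta-\theta')}|\,|1-e^{\mathrm i(\theta+\theta')}|$$
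and the inequality $|1-e^{\mathrm i\phi}|\le t^{-1/2}|1-te^{\mathrm i\phi}|$. They give
$$\log|2\cos\theta-2\cos\theta'|\le-\log t-2\sum_k\frac{t^k}k\cos k\theta\cos k\theta' .$$
Summing over pairs, we get $\log f\le Cd\log d-\sum_kt^ku_k^2/k$.

Let $\mathcal G$ be the event that $|u_k|\le\sqrt k\,d^{3/5}$ for all $k$. Outside $\mathcal G$, some $k\le d$ has $u_k^2/k>d^{6/5}$. For large $d$ we have $t^k-a_k\ge t^{k-1}(t-a_1)$, which is positive for all $k$ and bounded below for $k\le d$. Hence
\begin{equation}\label{eq:bad}
\E\,e^\Psi\mathbf 1_{\mathcal G^c}\le\exp(Cd\log d-d^{6/5}/C).
\end{equation}

\textbf{The loop equation.} Let $\mathcal D_k=\sum_j\sin(k\theta_j)\,\partial/\partial\theta_j$. The density $f$ is Lipschitz, and $\sin k\theta$ vanishes at $0$ and $\pi$. So integration by parts gives $\E[\mathcal D_k\varphi+v_k\varphi]=0$ for smooth $\varphi$, where $v_k=ku_k+\mathcal D_k\log f$. We use the identity
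$$\frac{\sin\theta'\sin k\theta'-\sin\theta\sin k\theta}{\cos\theta-\cos\theta'}=\cos k\theta+\cos k\theta'+2\sum_{0<j<k}\cos j\theta\,\cos(k-j)\theta' ,$$
which telescopes after multiplication by the denominator. It yields
$$v_k=du_k+\sum_{0<j<k}u_ju_{k-j}+r_k,\qquad|r_k|\le2kd .$$
Also $\mathcal D_ku_l=-\frac l2(u_{|k-l|}-u_{k+l})$, where $u_0=d$. Therefore
$$\mathcal D_k\Psi=-da_ku_k-\sum_la_lu_l\bigl(u_{|k-l|}\mathbf 1_{\{l\ne k\}}-u_{k+l}\bigr).$$
Take $\varphi=a_ku_ke^\Psi/k$ and sum over $k$. We obtain $\E Be^\Psi=0$, where
$$B=d\sum_k\frac{a_k(1-a_k)}ku_k^2+\sum_k\frac{a_k}k(\mathcal D_ku_k+u_kr_k)+B_3$$
and
$$B_3=\sum_k\frac{a_k}ku_k\Bigl(\sum_{0<j<k}u_ju_{k-j}-\sum_la_lu_l\bigl(u_{|k-l|}\mathbf 1_{\{l\ne k\}}-u_{k+l}\bigr)\Bigr).$$

The first term of $B$ is at least $d(1-a_1)\Psi$. Since $|u_k|\le\sqrt{k\Psi/a_k}$, the second is at most $Cd(1+\sqrt\Psi)$ in absolute value. In $B_3$, apply this bound to $u_k$, to $u_l$, and to whichever of $u_j,u_{k-j}$ has the smaller index. On $\mathcal G$, bound the remaining factor by the definition of $\mathcal G$. The resulting series converge, because $\sqrt{a_k/a_j}\le s^{k/2}$ for $j\le k/2$. Thus $|B_3|\le Cd^{3/5}\Psi$ on $\mathcal G$.

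For large $d$, it follows that $B\ge d\bigl(\frac{1-a_1}2\Psi-C_0\bigr)$ on $\mathcal G$, for a constant $C_0$. Everywhere we have $|B|\le Cd^3$ and $\Psi\le Cd^2$. Together with \eqref{eq:bad}, this gives
$$\E\Bigl(\frac{1-a_1}2\Psi-C_0\Bigr)e^\Psi\le o(1).$$
For $y\ge0$, we have $(1+y)e^y\le\frac4{1-a_1}\bigl(\frac{1-a_1}2y-C_0\bigr)e^y+C$. Taking $y=\Psi$ and then expectations proves the lemma. \qed

\end{document}
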